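# The Optimal Guaranteed Power of Selective Risk Control with Graded Losses and Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In many screening problems, outcomes are measured on a calibration sample, while targets arrive only with the new candidates and may depend on their hidden outcomes. The loss of a selection then cannot be evaluated on any observation. For i.i.d. data and arbitrary bounded losses and rewards, we determine how much power is compatible with finite-sample, distribution-free control of the selective discovery risk (SDR) at level $q$. Power is measured in the worst case over the joint laws that agree with the observable marginals. With one calibration sample of size $n$ and $m$ candidates, the best power of any valid procedure lies between $v(q)-4/\sqrt{q\min(n,m)}$ and $v(q)+\sqrt{2\pi/m}$, where $v(q)$ is the value of an explicit concave program. No model or margin condition is needed, and the result extends to several outcomes measured on separate samples. The lower bound comes from Tempered Certificate Calibration (TCC), tuned to the marginals but valid for every distribution. For upper semicontinuous losses and lower semicontinuous rewards, a data-driven version is exactly valid and its power converges to $v(q)$. Finally, graded losses behave differently from binary ones. With one calibration sample and power counting selections, mixtures of two selection regions suffice for every binary loss. For a capped distance loss, mixing many regions can gain a factor of order $\log(1/q)$, the largest possible order.

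## 1 Introduction

Whether a candidate is worth pursuing often depends on a target of its own. A compound must beat the requirement of a particular project, an asset must be worth its asking price, and a treatment must improve on a patient's baseline. Historical data record outcomes, but often not the corresponding targets. Different properties may also have been measured on different units. In both situations the data are *unpaired*: no observation contains everything needed to compute the loss.

Wang et al. (2026) study selection with graded losses, which measure how badly a target is missed. For external targets, their method UNEC re-evaluates the calibration sample against each target. Its SDR guarantee is asymptotic and requires the targets to be fixed or independent of the observations. Its power optimality concerns binary loss under a location–scale model. They leave open both finite-sample SDR control and the characterization of power for general losses and models.

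The independence requirement matters, because targets are often set by someone who has looked at the candidate. Without it, the SDR of per-target calibration can tend to one, even with the true location and scale (Appendix A). We therefore ask: for a general loss, and with no assumption on how targets relate to outcomes, what is the largest power that any valid procedure can guarantee?

We answer this question for all bounded losses and rewards, up to an explicit error of order $\min(n,m)^{-1/2}$ that is uniform over distributions (Theorem 2). The answer is a concave program over a single weight function. Our procedure ranks candidates by this weight and draws the cutoff at random. It controls the SDR in finite samples (Theorem 1), and under semicontinuity conditions the weight can be learned with no asymptotic loss of power (Theorem 3). For graded losses the random cutoff also acts as a hedge, since different cutoffs are vulnerable to different joint laws. Theorem 4 gives the worst-case order of this gain when power counts selections.

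## 2 Background and Related Work

**Problem setup.** Let $X$ denote covariates, $Y=(Y^1,\dots,Y^K)$ outcomes and $T$ a target descriptor, all Euclidean-valued, with joint law $P$. For each $k$ we observe $n$ copies $U^k_1,\dots,U^k_n$ of $U^k=(X,Y^k)$. The test sample consists of $m$ copies $(X_j,Y_j,T_j)$, of which only $D_j=(X_j,T_j)$ is observed. All $Kn+m$ observations are independent, and $N=\min(n,m)$. The case $K=1$ is the external-target problem. The case $K>1$ covers properties assayed on different compounds from the same library.

A loss $\ell(x,y,t)$ and a reward $r(x,y,t)$ are known Borel functions with values in $[0,1]$. For a threshold $t=c$, examples of losses are $\mathbb 1\{y\le c\}$ and $\min\{1,(c-y)_+\}$, and examples of rewards are $\mathbb 1\{y>c\}$ and $1$. Write $L_j,r_j$ for their values on candidate $j$, and $L,r$ for their values on a generic triple. A procedure maps the observed data and independent randomness to decisions $a_j\in\{0,1\}$. With $R=\sum_j a_j$, define
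$$
\mathrm{SDR}_P=\mathbb E\Big[\frac{\sum_j a_jL_j}{1\vee R}\Big],\qquad \mathrm{Power}_P=\mathbb E\Big[\frac1m\sum_j a_jr_j\Big].
$$
Fix $q\in(0,1)$. A procedure is *valid* if $\mathrm{SDR}_P\le q$ for every $P$.

The data identify only the laws $\alpha_k$ of $U^k$ and $\beta$ of $D=(X,T)$. Let $\Gamma$ be the set of joint laws with these marginals, which we call *couplings*. The *guaranteed power* of a procedure is $\inf_{P\in\Gamma}\mathrm{Power}_P$, and the quantity of interest is
$$
v_{n,m}(q)=\sup_{\text{valid procedures}}\ \inf_{P\in\Gamma}\mathrm{Power}_P .
$$
If $r$ does not depend on $y$, guaranteed power equals actual power. We normalize by $m$ because the number of successful candidates is not identified.

**Conformal selection.** Jin and Candès (2023) control the false discovery rate in finite samples with conformal $p$-values. They allow thresholds that are missing from the calibration data (their Examples 2.8 and 2.9). Their result concerns binary loss and does not bound the power of other procedures. Qin et al. (2025) calibrate each threshold directly and prove asymptotic guarantees when thresholds are fixed or independent of the test covariates.

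**Risk control.** SCoRE (Bai and Jin, 2026) controls the SDR in finite samples for general bounded losses, using risk-adjusted $e$-values. It computes losses on the calibration sample, which unpaired data do not permit. Like our procedure, its boosted variants use auxiliary randomness; see also Xu and Ramdas (2023).

**Optimality and partial identification.** For a known two-group model, Heller and Rosset (2021) characterize the optimal compound rule. Nie and Wu (2023) show that randomizing between two threshold rules is asymptotically optimal. Ji, Lei and Spector (2023) bound partially identified means using learned optimal transport potentials, and we borrow their observation that any feasible potentials give a valid bound. A recent preprint on label shift (arXiv:2612.14185) also maximizes a guaranteed yield, for binary labels and cell-based rules under a conditional error constraint. To our knowledge, the optimal power for graded losses with unpaired data has not been determined before.

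## 3 Tempered Certificate Calibration (TCC)

TCC replaces the unobservable weighted loss by a sum of terms that can each be averaged over one of the samples. A *certificate* consists of Borel functions $w,\varphi_1,\dots,\varphi_K,\psi$ with values in $[0,\infty)$ such that
$$
\ell(x,y,t)\,w(x,t)\le\sum_{k=1}^K\varphi_k(x,y^k)+\psi(x,t)\qquad\text{for all }(x,y,t). \tag{1}
$$
The weight $w$ ranks the candidates. The *cost* of the certificate is $C=\sum_k\mathbb E\varphi_k(U^k)+\mathbb E\psi(D)$. It bounds $\mathbb E_P[Lw(D)]$ for every coupling $P$.

Useful weights can be heavy-tailed, so we temper them in the manner of Catoni (2012). Let
$$
\gamma=\sqrt{\frac{K+3}{qN}},\qquad h(u)=\frac{u}{1+\gamma u}.
$$
The function $h$ is increasing, subadditive and bounded by $1/\gamma$, and $\ell h(u)\le h(\ell u)$ for $\ell\in[0,1]$. Hence (1) still holds when $h$ is applied to each of $w,\varphi_k,\psi$.

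> **Algorithm 1: TCC selection procedure**
>
> **Input:** the calibration samples, $D_1,\dots,D_m$, a certificate, and the level $q$.
>
> 1. Compute $W_j=h(w(D_j))$ and their average $\bar W$. Sort them as $W_{(1)}\ge\dots\ge W_{(m)}$, and set $W_{(m+1)}=0$.
> 2. Compute
> $$B=\frac1n\sum_{k=1}^K\sum_{i=1}^n h(\varphi_k(U_i^k))+\frac1m\sum_{j=1}^m h(\psi(D_j))+\frac{2}{\gamma N},\qquad \theta=\frac1{\max\{\bar W,\ B/q\}}.$$
> 3. For $i=1,\dots,m$, select the $i$ highest-ranked candidates with probability $\theta\, i\,(W_{(i)}-W_{(i+1)})/m$. With the remaining probability $1-\theta\bar W$, select nothing.

Once the certificate has been evaluated, the running time is $O(Kn+m\log m)$. Conditional on all observations and hidden outcomes, summation over $i$ gives
$$
\mathbb E\Big[\frac{a_j}{1\vee R}\Big]=\frac{\theta W_j}{m},\qquad \mathbb E[a_j]=\frac\theta m\sum_{l=1}^m W_j\wedge W_l. \tag{2}
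$$

**Constructing certificates.** Any continuous nonnegative $w$ and $\varphi_k$, fitted on separate data, can be completed to a certificate when $\ell$ is upper semicontinuous. It suffices to take $\psi=\sup_y(\ell w-\sum_k\varphi_k)_+$.

Standardized margins give another example. For $K=1$ and $\ell=\mathbb 1\{y\le c\}$, take
$$
w=\mathbb 1\{\hat\mu(x)-c\ge z\hat\sigma(x)\},\qquad \varphi_1=\mathbb 1\{\hat\mu(x)-y\ge z\hat\sigma(x)\},\qquad \psi=0 .
$$

## 4 Theoretical Guarantees

### 4.1 Risk control and power analysis

Let $D'\sim\beta$ be independent of $(X,Y,T)$. For a Borel weight $w\ge0$, define
$$
\Lambda(w)=\sup_{P\in\Gamma}\mathbb E_P[L\,w(D)],\qquad \Pi(w)=\inf_{P\in\Gamma}\mathbb E_P\big[r\cdot\{w(D)\wedge w(D')\}\big].
$$
These are the worst-case population counterparts of the two identities in (2).

**Theorem 1 (Finite-sample SDR control).** *For every fixed certificate and all $n,m\ge1$, TCC is valid. If $\rho=\max\{1,\mathbb Ew(D),C/q\}$ is finite, its guaranteed power is at least*
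$$
\Pi(w)/\rho-2\rho\gamma .
$$

The validity proof uses only that the observations are independent and that $(X,Y^k)$ has the same law in the calibration and test samples. It therefore also covers a fixed vector of external targets.

### 4.2 Power optimality

Theorem 1 suggests the program
$$
v(q)=\sup\big\{\Pi(w):\ w\ge0,\ \ \mathbb Ew(D)\le1,\ \ \Lambda(w)\le q\big\}. \tag{3}
$$
It is a concave program, since $\Pi$ is concave and $\Lambda$ is convex. Our main result is that it describes the best of all procedures, including those that use the whole test batch in arbitrary ways.

**Theorem 2 (Optimal guaranteed power).** *For all Borel $\ell$ and $r$ with values in $[0,1]$, all marginals, and all $n,m\ge1$,*
$$
v(q)-2\sqrt{\frac{K+3}{q\min(n,m)}}\ \le\ v_{n,m}(q)\ \le\ v(q)+\sqrt{\frac{2\pi}{m}} .
$$
*The lower bound is approached by TCC with certificates chosen according to the marginals. The upper bound also applies to procedures that control the SDR only on $\Gamma$.*

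The exponent $1/2$ in the lower bound cannot be improved.

**Proposition 1 (Cost of finite calibration).** *There is an instance with $K=1$ and $q=1/2$ in which $v_{n,m}(q)\le v(q)-e^{-4}/(2\sqrt{n\log n})$ for all $n\ge3$ and $m\ge1$.*

Knowledge of the marginals is not needed in the limit.

**Theorem 3 (Data-driven attainment).** *Suppose that $\ell$ is upper semicontinuous and $r$ is lower semicontinuous. There are procedures, valid for all $n$ and $m$ and depending only on $\ell,r,q$ and the data, whose guaranteed power converges to $v(q)$ as $N\to\infty$, for every choice of marginals.*

The conditions hold for all the examples in Section 2, and for sigmoid losses and capped distances from an interval.

If $K=1$ and $T$ is a function of $X$, for instance a common threshold, then $\Gamma$ has a single element. In that case Theorems 2 and 3 give exact validity together with the asymptotic power of an oracle that knows $P$. No location–scale model is required.

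### 4.3 Binary and graded losses

In this subsection $r\equiv1$, so power is the expected fraction selected. A region $A$ of values of $D$ has worst-case risk $Q(A)=\Lambda(\mathbb 1_A)/\beta(A)$, with $Q(A)=0$ if $\beta(A)=0$. Let $v_{\rm reg}$ be the least concave majorant on $[0,1]$ of
$$
q\mapsto\sup\{\beta(A):Q(A)\le q\}.
$$
This is the power of randomizing among regions when each is charged its own worst-case risk. It is approached by mixtures of two regions.

A mixture that picks region $A_i$ with probability $\pi_i$ has power $\sum_i\pi_i\beta(A_i)$. Call it *safe* if $\sum_i\pi_i\mathbb E_P[L\mid D\in A_i]\le q$ for every $P\in\Gamma$, omitting regions of mass zero.

**Theorem 4 (The gain from hedging).** *Let $r\equiv1$ and $b=v_{\rm reg}(q)$.*

1. *If $K=1$ and $\ell$ is binary, then $v(q)=b$.*
2. *For every loss, $q\le b\le v(q)\le 2b\{1+\log(1/b)\}$. A safe mixture of $J$ regions has power at most $Jb$.*
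3. *Let $K=1$ and $\ell(y,c)=\min\{1,(c-y)_+\}$. For each integer $M\ge2$ there are marginals for which, at $q=1/(2M^2)$, we have $b=1/(2M)$ and $v(q)\ge2b(\log M-1)$.*

Part 3 shows that the upper bound on $v(q)$ in part 2 is sharp to leading order as $b\to0$. In that example $v(q)/b\ge\log\{1/(2q)\}-2$, so an optimal mixture needs at least this many regions. The two-rule structure found by Nie and Wu (2023) thus extends to unknown couplings in the binary case of part 1, but fails for graded losses.

## 5 Discussion

For unpaired data, optimal selection reduces to choosing one weight function and a certificate for it. The certificate handles the unknown dependence, tempering makes the guarantees uniform over distributions, and the random cutoff turns the weights into a selection.

The results have four limitations. First, the SDR is an expectation. TCC may return an empty set, or a set whose average loss exceeds $q$, and we do not treat criteria that forbid such fluctuations. Second, the learner in Theorem 3 searches a countable family. We prove no convergence rate for it and do not claim that it is practical. Third, a factor $\sqrt{\log n}$ separates Proposition 1 from the lower bound in Theorem 2. Finally, all samples must share one covariate distribution.

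## References

- Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Statist.* 14, 3487–3524.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.
- Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B* 83, 133–155.
- Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1, 251–263.
- Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.* 24(244).
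- Kellerer, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 399–432.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.
- Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
- Qin, J., Liu, Y., Li, M. and Huang, C.-Y. (2025). Revamping conformal selection with optimal power: a Neyman–Pearson perspective. arXiv:2502.16513.
- Robust selection under partially identified label shift (2026). arXiv:2612.14185.
- Wang, R., Bai, T., Shen, Y., Yu, X., Yang, Y. and Yang, A. Y. (2026). Power-optimal risk control via standardized margin calibration. arXiv:2611.00480.
- Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

## Appendix A. Targets Determined by the Covariates

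### A.1 Per-target calibration without independence

Let $X$ be uniform on $(0,1)$ and let $\epsilon$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Set
$$
Y=-X+\frac{qX}{4\sqrt3}\,\epsilon,\qquad T=-(1-q/2)X .
$$
Then $Y<T$ always, so every selection is false.

Consider a candidate with covariate $x_0$ and target $c=-(1-q/2)x_0$. The true standardized margin for this target is decreasing in $x$. The calibration points ranked above the candidate are therefore those with $X_i<x_0$. Such a point misses $c$ only if $(1+q/4)X_i\ge(1-q/2)x_0$, which has conditional probability at most $3q/4$.

By the law of large numbers, the cutoff at the first calibration point beyond $x_0$ eventually has empirical risk below $q$. Per-target calibration thus selects the candidate with probability tending to one, and its SDR tends to one as $n\to\infty$. The example lies outside the assumptions of Wang et al. (2026).

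### A.2 Unknown target functions

Assuming only that $T$ is some function of $X$ does not weaken the validity requirement. The proof is the standard resampling argument, as in Barber (2020).

**Proposition 2.** *Suppose a procedure controls the SDR at level $q$ whenever $T$ is a Borel function of $X$. Then it does so for every $P$ under which $X$ has no atoms. For such marginals, the upper bound of Theorem 2 applies to it.*

*Proof.* Draw $M$ independent triples from $P$, with empirical law $P_M$. Their covariates are almost surely distinct, so $\mathrm{SDR}_{P_M}\le q$. When $Kn+m$ indices are drawn with replacement, they are distinct with probability at least $1-(Kn+m)^2/M$. Given that event, the sampled triples are i.i.d. from $P$. Hence
$$
\{1-(Kn+m)^2/M\}\,\mathrm{SDR}_P\le\mathbb E\,\mathrm{SDR}_{P_M}\le q .
$$
Let $M\to\infty$. ∎

## Appendix B. Technical Proofs

### B.1 Auxiliary lemmas

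**Lemma 1.** *Let $c>0$, let $\xi_1,\dots,\xi_s\in[0,c]$ be independent, and let $S=\sum_i\xi_i$. Then $\mathbb ES\cdot\mathbb E[1/(c+S)]\le1$.*

*Proof.* Let $\xi_i'$ be an independent copy of $\xi_i$. With $0/0=0$,
$$
\mathbb E\xi_i\;\mathbb E\frac1{c+S}=\mathbb E\frac{\xi_i'}{c+S}\le\mathbb E\frac{\xi_i'}{\xi_i'+S-\xi_i}=\mathbb E\frac{\xi_i}{S}.
$$
Sum over $i$. ∎

**Lemma 2.** *If $Z_1,\dots,Z_s\ge0$ are i.i.d. with finite mean $\mu$, then $\mathbb E\big(s^{-1}\sum_ih(Z_i)-\mu\big)_+\le1/(e\gamma s)$.*

*Proof.* Put $\Delta=\gamma\sum_ih(Z_i)-\gamma s\mu$. Since $\gamma h(z)\le\log(1+\gamma z)$, we have $\mathbb Ee^{\Delta}\le\{(1+\gamma\mu)e^{-\gamma\mu}\}^s\le1$. Now use $\Delta_+\le e^{\Delta-1}$. ∎

The next lemma uses the duality theorem of Kellerer (1984). Let $\mu_0,\dots,\mu_K$ be probability measures on Polish spaces, and let $\tilde F$ be a bounded Borel function on their product. The theorem states that the supremum of $\int\tilde F\,d\pi$, over laws $\pi$ with these marginals, equals the infimum of $\sum_k\int f_k\,d\mu_k$, over integrable Borel $f_k$ with $\sum_kf_k\ge\tilde F$ everywhere.

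**Lemma 3.** *Let $F(x,y,t)\ge0$ be bounded and Borel. Then*
$$
\sup_{P\in\Gamma}\mathbb E_PF=\inf\Big\{\sum_k\mathbb E\varphi_k(U^k)+\mathbb E\psi(D)\Big\},
$$
*where the infimum is over bounded nonnegative Borel functions with $F\le\sum_k\varphi_k+\psi$ everywhere. If $F$ is upper semicontinuous, these functions may be taken continuous.*

*Proof.* The inequality "$\le$" is immediate. For the reverse, take $\mu_0=\beta$ and $\mu_k=\alpha_k$, giving each factor its own copy $x_k$ of the covariate. Set
$$
\tilde F=F(x_0,y,t)\,\mathbb 1\{x_0=\dots=x_K\}.
$$
Restricting any $\pi$ to $\{x_0=\dots=x_K\}$ gives a sub-probability measure $P_0$ for $(X,Y,T)$. Subtracting its marginals from $\beta,\alpha_1,\dots,\alpha_K$ leaves measures with a common $X$-marginal. Joining them conditionally independently given $X$ yields a measure $P_1$ with $P_0+P_1\in\Gamma$. Hence $\int\tilde F\,d\pi\le\sup_\Gamma\mathbb E_PF$.

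Kellerer's theorem now gives functions $f_k$ whose total integral is at most this supremum plus any $\varepsilon>0$. Since $\tilde F\ge0$, we have $\sum_k\inf f_k\ge0$. After adding constants that sum to zero, each $f_k$ is nonnegative. Truncating each at $\sup F$ preserves the inequality. Setting all copies of $x$ equal proves the first claim.

If $F$ is upper semicontinuous, so is $\tilde F$, and there are bounded Lipschitz functions $\tilde F_i\downarrow\tilde F$. The set of laws $\pi$ is weakly compact, so $\sup_\pi\int\tilde F_i\,d\pi\downarrow\sup_\pi\int\tilde F\,d\pi$. Take nearly optimal bounded $f_k$ for $\tilde F_i$. Replace each in turn by the supremum of $\tilde F_i-\sum_{l\ne k}f_l$ over the other coordinates. The new functions are bounded, Lipschitz, feasible and no larger than the old ones. Shift and truncate as before. ∎

**Lemma 4.** *The supremum in (3) may be restricted to bounded $w$.*

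*Proof.* If $w$ is feasible, so is $w\wedge M$. By Markov's inequality,
$$
\Pi(w)-\Pi(w\wedge M)\le\int_M^\infty\beta(w>s)^2\,ds\le 1/M .\qquad∎
$$

### B.2 Proof of Theorem 1

**Risk control.** Put $c=1/(\gamma N)$ and $\mu=\mathbb EB-2c$. The tempered form of (1) gives
$$
\frac1m\sum_j\mathbb E[W_jL_j]\le\mu .
$$
If $\mu=0$, the SDR is zero by (2), so assume $\mu>0$.

Let $B_j=B-h(\psi(D_j))/m$, which is independent of the $j$th test triple. We can write $B_j=c+S_j$, where $S_j$ is the sum of the remaining random terms of $B$ and one constant term $c$. These terms are independent and lie in $[0,c]$. The omitted term is at most $c$, so $\mathbb ES_j\ge\mu$. Lemma 1 gives $\mathbb E[1/B_j]\le1/\mu$. By (2) and $\theta\le q/B_j$,
$$
\mathrm{SDR}_P=\frac1m\sum_j\mathbb E[\theta W_jL_j]\le\frac qm\sum_j\mathbb E[W_jL_j]\;\mathbb E[1/B_j]\le q .
$$

**Power.** Fix $P\in\Gamma$ and let $G=m^{-2}\sum_{j,l}r_j(W_j\wedge W_l)$. By (2), $\mathrm{Power}_P=\mathbb E[\theta G]$. Put $M=\max\{\rho,\bar W,B/q\}$. Since $\theta\ge1/M$ and $G\le\bar W\le M$,
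$$
\theta G\ge\frac GM\ge\frac G\rho-\frac{M-\rho}{\rho}.
$$
We have $M-\rho\le(\bar W-\mathbb Ew)_++(B-C)_+/q$. Applying Lemma 2 to the $K+2$ averages involved gives
$$
\mathbb E(M-\rho)\le\frac{(K+2)/e+2}{q\gamma N}\le\frac{K+3}{q\gamma N}=\gamma .
$$

Write $w=w(D)$ and $w'=w(D')$. The diagonal terms of $G$ have expectation at least that of the off-diagonal terms, so $\mathbb EG\ge\mathbb E_P[r\,h(w\wedge w')]$. Using $h(u)\ge u-\gamma u^2$ and $(w\wedge w')^2\le ww'$,
$$
\mathbb EG\ge\Pi(w)-\gamma(\mathbb Ew)^2\ge\Pi(w)-\gamma\rho^2 .
$$
Therefore $\mathrm{Power}_P\ge\Pi(w)/\rho-\gamma\rho-\gamma/\rho\ge\Pi(w)/\rho-2\rho\gamma$. ∎

### B.3 Proof of Theorem 2

**Lower bound.** Let $w$ be bounded and feasible in (3). Lemma 3 with $F=\ell w$ gives a certificate with $C\le q(1+\varepsilon)$, so that $\rho\le1+\varepsilon$. Apply Theorem 1, let $\varepsilon\to0$, and take the supremum over $w$ using Lemma 4.

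**Upper bound.** Take any procedure with $\mathrm{SDR}_P\le q$ on $\Gamma$. We extract a feasible weight from it. Define
$$
f_j=\frac{m\,a_j}{1\vee R},\qquad w(d)=\frac1m\sum_{j=1}^m\mathbb E[f_j\mid D_j=d].
$$
The observed data have the same law under all couplings, so $w$ does not depend on $P\in\Gamma$. Given the observed data and the auxiliary randomness, $Y_j$ has law $P(\cdot\mid D_j)$. Hence, for every bounded Borel $F$ and every $P\in\Gamma$,
$$
\mathbb E\Big[\frac1m\sum_jf_jF(X_j,Y_j,T_j)\Big]=\mathbb E_P[w(D)F(X,Y,T)]. \tag{4}
$$
Taking $F=1$ gives $\mathbb Ew\le1$. Taking $F=\ell$ gives $\mathbb E_P[Lw]=\mathrm{SDR}_P\le q$. So $w$ is feasible in (3).

It remains to bound the power by $\Pi(w)$. Fix $P\in\Gamma$ and write $w_j=w(D_j)$. For $u\ge0$, define
$$
\hat H(u)=\frac1m\sum_l\mathbb 1\{w_l>u\},\qquad \hat J(u)=\frac1m\sum_lr_l\mathbb 1\{w_l\ge u\},
$$
and let $H$ and $J$ be their expectations. If $R>0$, then $\sum_ja_jr_j=R^{-1}\sum_{j,l}a_ja_lr_j$. Bound $a_ja_l$ by $a_j$ when $w_l>w_j$, and by $a_l$ otherwise. This gives
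$$
\frac1m\sum_ja_jr_j\le\frac1m\sum_jf_j\big\{r_j\hat H(w_j)+\hat J(w_j)\big\},
$$
which also holds when $R=0$. Since $m^{-1}\sum_jf_j\le1$, replacing $\hat H,\hat J$ by $H,J$ changes the right side by at most $\|\hat H-H\|_\infty+\|\hat J-J\|_\infty$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $m$ observations deviates uniformly by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$. Integrating gives $\mathbb E\|\hat H-H\|_\infty\le\sqrt{\pi/(2m)}$.

The same bound holds for $\hat J$. Indeed, $r_l=\int_0^1\mathbb 1\{r_l>s\}\,ds$, so $\hat J$ is an average over $s$ of the empirical survival functions of the variables $w_l\mathbb 1\{r_l>s\}-\mathbb 1\{r_l\le s\}$.

Let $(w,r)$ denote the weight and reward of a generic triple, and let $(w',r')$ be an independent copy. By (4),
$$
\begin{aligned}
\mathrm{Power}_P-\sqrt{2\pi/m}&\le\mathbb E_P\big[w\{rH(w)+J(w)\}\big]\\
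&=\mathbb E_P[r\,w\,\mathbb 1\{w<w'\}]+\mathbb E_P[r'\,w\,\mathbb 1\{w\le w'\}]\\
&=\mathbb E_P[r\,(w\wedge w')].
\end{aligned}
$$
The last step exchanges the two copies in the second term. Taking the infimum over $P\in\Gamma$ bounds the guaranteed power by $\Pi(w)+\sqrt{2\pi/m}\le v(q)+\sqrt{2\pi/m}$. ∎

### B.4 Proof of Proposition 1

Let $X$ and $T$ be constant, $r\equiv1$, and $L=Y\sim\mathrm{Bernoulli}(1/2)$. The weight $w\equiv1$ shows that $v(1/2)=1$.

Put $\varepsilon=(n\log n)^{-1/2}$, and let $P'$ give $Y$ the mean $(1+\varepsilon)/2$. The decisions are independent of the test outcomes, so $\mathrm{SDR}_{P'}=\frac{1+\varepsilon}2P'(R>0)$. Validity therefore forces $P'(R=0)\ge\varepsilon/2$.

Let $Z$ be the likelihood ratio of the calibration sample under $P'$ relative to $P$, and let $s=1+\log n$. Then
$$
\mathbb E_PZ^s\le\cosh(s\varepsilon)^n\le e^{ns^2\varepsilon^2/2}.
$$
Hölder's inequality gives
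$$
P(R=0)\ge(\varepsilon/2)^{1+1/\log n}\exp\Big\{-\frac{ns^2\varepsilon^2}{2\log n}\Big\}\ge\frac\varepsilon2\,e^{-2}e^{-2},
$$
where we used $\varepsilon\ge1/n$ and $\log n\ge1$. Finally, $\mathrm{Power}_P\le1-P(R=0)$. ∎

### B.5 Proof of Theorem 3

**An estimable lower bound on power.** Consider tuples of bounded, continuous, nonnegative functions of the following form. Each consists of a certificate $(w,\varphi_k,\psi)$ and further functions $g(x,t)$, $\varphi_k'(x,y^k)$, $\psi'(x,t)$ satisfying
$$
(1-r)g\le\sum_k\varphi_k'+\psi' .
$$
Put $g_w(d)=\mathbb E[w(d)\wedge w(D')]$, and define
$$
A=\mathbb E[g(D)\wedge g_w(D)]-\sum_k\mathbb E\varphi_k'(U^k)-\mathbb E\psi'(D).
$$
Since $rg_w\ge g\wedge g_w-(1-r)g$, we have $\Pi(w)\ge A$.

We claim that the supremum of $A/\rho$ over tuples is at least $v(q)$. Take a bounded feasible weight and approximate it in $L^1(\beta)$ by a bounded continuous $w\ge0$. An error $\varepsilon$ changes $\mathbb Ew$ and $\Lambda$ by at most $\varepsilon$, and changes $\Pi$ by at most $2\varepsilon$. Set $g=g_w$, which is bounded and continuous.

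Both $\ell w$ and $(1-r)g$ are upper semicontinuous, so Lemma 3 applies to them with continuous functions. It gives a tuple with $C$ arbitrarily close to $\Lambda(w)$, and with $A$ arbitrarily close to
$$
\mathbb Eg-\sup_{P\in\Gamma}\mathbb E_P[(1-r)g]=\Pi(w).
$$
Together with Lemma 4, this proves the claim.

**A fixed countable family.** The tuples bounded by a given integer form a subset of a separable metric space under locally uniform convergence. They therefore contain a countable dense subset. List the union of these subsets, inserting copies of the zero tuple so that the $i$th entry is bounded by $i$. This list does not depend on the marginals. By dominated convergence, the supremum of $A/\rho$ over the list is still at least $v(q)$, for every choice of marginals.

**The procedure.** If $N=1$, select nothing. Otherwise, reserve the first $N_0=\lfloor\sqrt N\rfloor$ observations of each calibration sample and of the test sample. Put $J=\lfloor N_0^{1/8}\rfloor$. For the first $J$ tuples, compute $\hat A$ and $\hat\rho$ by replacing the marginals with the empirical laws of the reserved data. Choose the first tuple maximizing $\hat A/\hat\rho$, and run TCC with its certificate on the remaining data. Reserved candidates are never selected. Conditional on the reserved data, Theorem 1 gives validity.

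**Convergence.** Below, constants depend only on $K$ and $q$. Since $g_w(d)=\int_0^{w(d)}\beta(w>s)\,ds$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\hat g_w-g_w\|_\infty=O(J/\sqrt{N_0})$. All other estimation errors are errors of averages of functions bounded by $J$. Hence
$$
\mathbb E|\hat A-A|+\mathbb E|\hat\rho-\rho|=O(J/\sqrt{N_0})
$$
for each tuple. Because $\rho,\hat\rho\ge1$ and $|A|=O(J)$,
$$
\mathbb E\max_{i\le J}\big|\hat A_i/\hat\rho_i-A_i/\rho_i\big|=O(J^3/\sqrt{N_0})\to0 .
$$
The expected value of $A/\rho$ at the chosen tuple is therefore at least $v(q)-o(1)$.

Since $\rho=O(J)$, the error term in Theorem 1 is $O(J/\sqrt{N-N_0})\to0$. Reserving candidates costs at most $N_0/m\to0$ in power. These bounds depend on $P$ only through the marginals, so the guaranteed power is at least $v(q)-o(1)$. Theorem 2 gives the matching upper bound. ∎

### B.6 Proof of Theorem 4

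The function $v_{\rm reg}$ is concave and nonnegative, and its maximum is $v_{\rm reg}(1)=1$. It is therefore nondecreasing, and $b\ge q$. Concavity also shows that, for any region $A$ and $\pi\in[0,1]$,
$$
\pi\,Q(A)\le q\quad\Longrightarrow\quad\pi\,\beta(A)\le b. \tag{5}
$$
The weight $\mathbb 1_A/\beta(A)$ has mean one, $\Lambda=Q(A)$ and $\Pi=\beta(A)$. The value of (3) is concave in $q\in[0,1]$, so $v(q)\ge b$.

For a bounded feasible $w$, put $A_s=\{w>s\}$ and $p_s=\beta(A_s)$. Then
$$
\int_0^\infty p_s\,ds\le1,\qquad \Pi(w)=\int_0^\infty p_s^2\,ds .
$$

**Part 1.** We use a level-set argument familiar from the theory of capacities (cf. Huber and Strassen, 1973). For binary $\ell$ and any certificate $(w,\varphi_1,\psi)$,
$$
\ell\,\mathbb 1\{w>s\}\le\mathbb 1\{\varphi_1>s\}+\mathbb 1\{w-\psi\le s<w\}.
$$
Indeed, $\ell=1$ and $s<w-\psi$ imply $\varphi_1>s$. The expectation of the right side is the same under all couplings. Integrating over $s$ gives $\int\Lambda(\mathbb 1_{A_s})\,ds\le C$. By Lemma 3, it follows that
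$$
\int Q(A_s)\,p_s\,ds\le\Lambda(w)\le q .
$$
Apply Jensen's inequality to the measure $p_s\,ds$, placing any missing mass at risk zero:
$$
\Pi(w)\le\int v_{\rm reg}(Q(A_s))\,p_s\,ds\le v_{\rm reg}(q).
$$
Lemma 4 now gives $v(q)\le b$.

**Part 2.** We have $sp_s\le1$ and $sp_sQ(A_s)=\Lambda(s\mathbb 1_{A_s})\le q$. Applying (5) with $\pi=sp_s$ gives $sp_s^2\le b$. Therefore
$$
\Pi(w)\le\int_0^\infty\min\{1,\ b/s,\ 1/s^2\}\,ds=b+2b\log(1/b)+b .
$$
In a safe mixture, each region satisfies $\pi_iQ(A_i)\le q$. By (5), each contributes at most $b$ to the power.

**Part 3.** Let $X$ be constant, let $Y\in\{0,1\}$ with $P(Y=0)=1/M$, and let $T$ be uniform on the points $t_i=i^2/M^2$, $i=1,\dots,M$. Then $L=T\,\mathbb 1\{Y=0\}$.

Consider a region $A$ whose largest support point is $t_i$, so that $\beta(A)\le i/M$. The coupling with $\{Y=0\}=\{T=t_i\}$ gives $\Lambda(\mathbb 1_A)\ge i^2/M^3$. Hence $Q(A)\ge\beta(A)/M$, and so $b\le Mq$. The full region has $Q=1/M$, so (5) gives $b\ge Mq$. Thus $b=1/(2M)$.

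Now take $w(t_i)=M/(2i^2)$. Then $\mathbb Ew\le\pi^2/12<1$. Moreover, $Lw=\mathbb 1\{Y=0\}/(2M)$ has mean $q$ under every coupling, so $w$ is feasible. The larger of two independent uniform indices equals $i$ with probability $(2i-1)/M^2$. Consequently,
$$
v(q)\ge\Pi(w)=\frac1{2M}\sum_{i=1}^M\frac{2i-1}{i^2}\ge2b(\log M-1).\qquad∎
$$
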